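\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The Capacity of Vector Dirty Paper\\ with Polyhedral Uncertainty Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter may know an interfering signal without knowing the matrix through which it reaches the receiver. The resulting compound vector dirty paper channel is linear, Gaussian and memoryless, and it carries a single message. Yet in general its capacity is known only through upper and lower bounds.

We show that no computable bounds can close this gap for all uncertainty sets. We consider real channels with white interference, white noise, and an uncertainty set that is a symmetric convex polytope with rational vertices. Even with two transmit antennas, no algorithm computes the capacity to a requested accuracy, and no computable sequence of upper bounds converges to it on every such channel. Here the number of receive antennas and the dimension of the interference are part of the input. If the number of transmit antennas may also grow, no algorithm approximates the capacity to within any fixed number of bits.
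\end{abstract}

\section{Introduction}

The capacity of a channel whose state is known noncausally to the transmitter was found in \cite{GP}. Costa \cite{Costa} evaluated it for additive Gaussian interference and found that such interference costs nothing. His dirty paper coding (DPC) now underlies the theory of the vector broadcast channel \cite{WSS} and of cognitive radio \cite{DMT}.

DPC must be matched to the interference as it arrives at the receiver. When the channel from the interferer is uncertain, one code must serve every possible realization, and the problem becomes a compound one. General bounds were given in \cite{MDT}, and \cite{PS} showed that the natural extension of the formula of \cite{GP} can fall short of capacity. Gaussian cases were studied in \cite{KELW,GS}, and capacity was found to within a constant gap for certain classes in \cite{RS}. Kao and Sabharwal \cite{KS} introduced the vector problem, in which an unknown matrix spins and stretches the interference. They took the uncertainty set to be a spectral norm ball, which is symmetric, convex and compact, and derived a log-determinant upper bound from antipodal pairs of matrices.

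The aim of this line of work is a capacity formula, or failing that an approximation to within a constant number of bits. Our main result is that neither exists in computable form for general symmetric, convex, compact uncertainty sets. Rational polytopes already suffice. Computation to arbitrary accuracy is impossible with two transmit antennas, the other dimensions being unrestricted. Approximation to within a constant is impossible when all dimensions are unrestricted.

Capacity is known to be uncomputable for finite-state channels \cite{EPG} and for Gaussian channels with a suitably irregular computable noise spectrum \cite{BGSP}. Network coding is undecidable \cite{Li}, and a recent preprint \cite{GNet} proves uncomputability for memoryless Gaussian networks. The channel considered here has no memory, a single message and a single hop, and it is described by finitely many rational numbers.

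The reduction starts from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, which makes certain optimizations over matrices of unbounded size uncomputable (see also \cite{GH}). Such matrices appear here as linear precoders acting across a block of channel uses. The main difficulty is that capacity allows arbitrary nonlinear codes. We overcome it with an uncertainty set under which any good code can be matched by a linear precoder.

Section~\ref{sec:model} defines the model. Section~\ref{sec:result} states and proves the main theorem. Section~\ref{sec:gap} treats constant-gap approximation, and Section~\ref{sec:summary} summarizes.

\section{Problem Statement}
\label{sec:model}

We use the real-valued model of \cite{KS},
\begin{align}
\mathbf{y}[t]=\mathbf{H}\mathbf{x}[t]+\mathbf{A}\mathbf{s}[t]+\mathbf{z}[t],
\end{align}
where $\mathbf{x}$, $\mathbf{s}$ and $\mathbf{y}$ have dimensions $M_t$, $M_s$ and $M_r$. The interference $\mathbf{s}[t]$ and the noise $\mathbf{z}[t]$ are independent standard Gaussian vectors, i.i.d.\ over time. The encoder sees a uniform message $W$ and the whole interference sequence. Its power, averaged over time, message and interference, is at most $P$.

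The matrix $\mathbf{A}$ is constant over the codeword and is known only to lie in a set $\mathcal{A}$. The capacity $C$ is the supremum of the rates at which the error probability can be made to vanish uniformly over $\mathcal{A}$.

We call the channel a \emph{polytope channel} if $P$ is rational and
\begin{align}
\mathbf{H}=\begin{bmatrix}\mathbf{I}_{M_t}\\ \mathbf{0}\end{bmatrix},\qquad
\mathcal{A}=\conv\{\pm\mathbf{A}_1,\ldots,\pm\mathbf{A}_N\}
\end{align}
for rational matrices $\mathbf{A}_1,\ldots,\mathbf{A}_N$. These data are the input to an algorithm.

Logarithms are natural. A block of $n$ channel uses is written as an array with $n$ columns, which we also regard as a vector with Euclidean norm $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm and $\dagger$ is the transpose. For an $n\times n$ matrix we put $\|M\|_2^2=\frac1n\tr MM^\dagger$.

All random vectors have finite second moments, and $Z,Z',\ldots$ denote fresh independent standard Gaussian vectors. We write
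\begin{align}
\iota(V)\triangleq I(V;V+Z)=h(V+Z)-h(Z).
\end{align}
The same quantity for a stacked vector is $\iota(V,V')$, and the conditional version is $\iota(V|O)=I(V;V+Z|O)$.

\section{Uncomputability of Capacity}
\label{sec:result}

\begin{theorem}[Uncomputability]\label{thm:main}
Consider polytope channels with $M_t=2$ and arbitrary $M_r$ and $M_s$. The set of pairs consisting of such a channel and a rational number $R>C$ is not recursively enumerable. In particular:
\begin{enumerate}
\item No algorithm, given such a channel and a rational $\epsilon>0$, computes $C$ to within $\epsilon$.
\item No algorithm lists, for every such channel, a sequence of upper bounds whose infimum is $C$.
\end{enumerate}
\end{theorem}

After a preliminary lemma, the proof has three parts. Section~\ref{sec:tests} shows that a polytope can subject the transmitter to any finite list of entropy tests of a certain form. Section~\ref{sec:linear} gives tests under which nonlinear precoding has no advantage. Section~\ref{sec:halting} gives tests that linear precoders can pass to arbitrary accuracy exactly when a given Turing machine halts.

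\subsection{Preliminaries}

\begin{lemma}\label{lem:iota}
The following hold, and (a) and (b) also hold conditionally.
\begin{enumerate}
\item[(a)] $0\le\iota(V)\le\frac12\E|V|^2$, and $\iota(LV)\le\iota(V)$ if $\|L\|\le1$. Also $\iota(V,V')\le\iota(V)+\iota(V')$. If $V$ and $V'$ are independent, this is an equality and $\iota(V)\le\iota(V+V')$.
\item[(b)] $\sqrt{\iota(V+V')}\le\sqrt{\iota(V)}+\sqrt{\iota(V')}$.
\item[(c)] Let $T$ be standard Gaussian in $\mathbb{R}^d$. If $\E|V|^2\le cd$ and $I(T;V,O)\le\epsilon d$ with $0<\epsilon\le1$, then
\[
h(V+T|O)-h(T)\ge\iota(V|O)-(c+3)\epsilon^{1/4}d.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) is standard. For (b), split the noise into independent parts of variances $1-\theta$ and $\theta$. Data processing and the concavity of mutual information in the signal-to-noise ratio \cite{GSV} give
\[
\iota(V+V')\le\iota\Big(\frac{V}{\sqrt{1-\theta}}\Big)+\iota\Big(\frac{V'}{\sqrt\theta}\Big)\le\frac{\iota(V)}{1-\theta}+\frac{\iota(V')}{\theta}.
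\]
Now minimize over $\theta$.

For (c) we combine transportation with continuity of entropy, as in \cite{PW}. For $\eta>0$,
\begin{align*}
h(V+T|O)&=h(T|V,O)+I(V;V+T|O)\\
&\ge h(T)-\epsilon d+h(V+T+\eta Z|O)-h(T+\eta Z).
\end{align*}
Talagrand's inequality \cite{Tal} bounds the squared quadratic Wasserstein distance to the standard Gaussian by twice the relative entropy. Applied given $(V,O)$, it yields a standard Gaussian $T^\circ$, independent of $(V,O)$, with $\E|T-T^\circ|^2\le2\epsilon d$. By (a) and (b),
\[
h(V+T+\eta Z|O)\ge h(V+T^\circ+\eta Z|O)-\eta^{-2}d\sqrt{2(c+1)\epsilon}.
\]
Finally, $h(V+T^\circ+\eta Z|O)-h(T+\eta Z)\ge\iota(V|O)-\eta^2d/2$. Take $\eta^2=\epsilon^{1/4}$.
\end{IEEEproof}

\subsection{Enforcing Tests with a Polytope}
\label{sec:tests}

Let $S$ be a standard Gaussian $2k\times n$ array. A \emph{precoder} of length $n$ is a random $2\times n$ array $X$ jointly distributed with $S$. A \emph{test} consists of rational row vectors $b\ne0$ and $a$, a rational matrix $D$, and a rational threshold $\tau\ge0$. We say that it \emph{observes} $bX+aS$ and \emph{reveals} $DS$. Its \emph{cost} is
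\begin{align}
\frac1n\big[\iota(bX+aS,DS)-\iota(DS)\big]\ \ge 0 .
\end{align}
A precoder is \emph{linear} if $X=FS$ for a linear map $F$ on arrays, which may mix different times. Its cost is then
\begin{align}
\frac1{2n}\log\det\big(I+\Cov(bX+aS\mid DS+Z)\big).\label{eq:lincost}
\end{align}

A finite list of tests is \emph{feasible} if for every $\epsilon>0$ some precoder, of some length, has cost at most $\tau+\epsilon$ in each test. It is \emph{$B$-linearly feasible} if some linear precoder with $\|F\|\le B$ has cost at most $\tau$ in each test, even when $a$ is replaced by $\xi a$ for any $\xi\in[-1,1]$.

We will twice use the following time-sharing observation. Suppose the law of a precoder depends on a random parameter independent of $S$, and its costs in finitely many tests have finite means. Draw many independent values of the parameter, fix them, and concatenate independent blocks with the corresponding laws. Costs are averaged by concatenation. By the law of large numbers, some single precoder therefore has costs arbitrarily close to the means. It is linear if the blocks are.

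\begin{proposition}\label{prop:sim}
Let a finite list of tests and a positive integer $B$ be given. For each $\beta$ such that $1/\beta$ is an integer at least $B+2$, one can compute a polytope channel with $M_t=2$ and a rational $R_\beta$ with the following properties, where $C_\beta$ is the capacity of that channel.
\begin{enumerate}
\item If the list is $B$-linearly feasible, then $C_\beta\ge R_\beta$ for all $\beta$.
\item If $C_\beta\ge R_\beta$ for all $\beta$, then the list is feasible.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Constants in $O(\cdot)$ depend only on the list and $B$, and are computable from them.

\emph{Construction.} Let the tests be $(b_j,a_j,D_j,\tau_j)$ and put $p=\beta^{-6}$. Let $G_j$ be the $2\times2$ matrix with rows $b_j$ and $g_jb_j^\perp$, where $b_j^\perp$ is $b_j$ rotated by a right angle. The rational $g_j>0$ is chosen so that
\begin{align}
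\big|\log|\det G_j|-\log\beta^2-\tau_j\big|\le\beta.\label{eq:G}
\end{align}
Then $g_j=O(\beta^2)$, $\|G_j\|=O(1)$ and $\|G_j^{-1}\|=O(\beta^{-2})$. Put
\[
\tilde a_j=\begin{bmatrix}a_j\\0\end{bmatrix},\qquad
\tilde D_j=\begin{bmatrix}D_j\\ \beta I\end{bmatrix}.
\]

The generators $\mathbf{A}_v$ of the polytope are indexed by pairs $v=(\ell,j)$ with $1\le\ell\le m$, in lexicographic order. The interference consists of $S$ and one further block $T_v=(T_v',T_v'')$ for each $v$. Here $T_v'$ has two rows and $T_v''$ has as many rows as $\tilde D_j$.

The receiver has two main antennas and one group of side antennas for each $v$. Under $\mathbf{A}_v$, the main antennas receive
\begin{align}
X+G_j^{-1}(\tilde a_jS+T_v')+\beta Z,\label{eq:mainant}
\end{align}
group $v$ receives
\begin{align}
\Gamma\cdot\big(\tilde D_jS+T_v'',\ (T_w)_{w<v}\big)+Z',\label{eq:sideant}
\end{align}
and the other groups receive only noise. The power constraint is $2p$. Scaling the input and the main outputs by $1/\beta$ gives a polytope channel.

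The integer $m$ is fixed in the converse, without reference to the gain $\Gamma$. The integer $\Gamma$ is then fixed in the direct part.

\emph{Direct part.} Let $F$, of length $n$, witness linear feasibility. Treat $n$ channel uses as one, and send $X=FS+U$ with $U$ white Gaussian of variance $p-B^2$, independent of the interference. From $U$ to the output we have an additive Gaussian channel whose noise covariance ranges over a compact set of positive definite matrices. By the compound Gaussian coding theorem \cite{RV},
\[
nC_\beta\ge\inf_{\mathbf{A}\in\mathcal{A}}I(U;Y_{\mathbf{A}}).
\]

Write $\mathbf{A}=\sum_v\xi_v\mathbf{A}_v$ with $\sum_v|\xi_v|\le1$. Call $v$ \emph{active} if $|\xi_v|\ge\delta$, where $\delta>0$ is chosen below. For the moment, ignore all receiver noise and the inactive terms. Subtracting a linear function of the active groups from the main output then leaves $U+\Delta$, with $\Delta$ as follows.
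\begin{enumerate}
\item If no index is active, $\Delta=FS$.
\item If only $v=(\ell,j)$ is active,
\[
\Delta=(F+\xi_vG_j^{-1}\tilde a_j)\big(S-\E[S\mid\tilde D_jS+T_v'']\big)+\xi_vG_j^{-1}T_v'.
\]
\item If several indices are active, let $v=(\ell,j)$ be the last. Group $v$ gives $T_w$ for all $w<v$. Any other active group then gives $S$, because each $\tilde D_{j'}$ contains the block $\beta I$. Hence we can take $\Delta=\xi_vG_j^{-1}T_v'$.
\end{enumerate}

The ignored terms add a Gaussian error $e$. It consists of $\beta Z$, the inactive terms, and the side noise divided by $\Gamma\xi_w$ for active $w$ and passed through the linear functions just used. The norms of those functions have a computable bound independent of $n$, $F$, $\delta$ and $\Gamma$. We can therefore compute a small $\delta$, and then a large $\Gamma$, such that always $\Cov(e)\preceq4\beta^2I$. Since $\Delta+e$ is independent of $U$,
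\begin{align}
I(U;Y_{\mathbf{A}})\ge n\log(p-B^2)-\tfrac12\log\det\Cov(\Delta+e).\label{eq:direct}
\end{align}

In case 1, $\Cov(\Delta+e)\preceq(B+2\beta)^2I\preceq\beta^{-2}I$. In cases 2 and 3 we have $\Cov(G_j\Delta)\preceq I+\Theta$, where $\Theta$ is the covariance of $G_j\Delta-\xi_vT_v'$. Thus
\[
\Cov(G_j(\Delta+e))\preceq(1+\beta)(I+\Theta)+(1+\beta^{-1})O(\beta^2)I\preceq(1+O(\beta))(I+\Theta).
\]
In case 3, $\Theta=0$. In case 2, Fischer's inequality bounds $\frac12\log\det(I+\Theta)$ by the contributions of the two rows of $G_j$. The first is at most $n\tau_j$, by (\ref{eq:lincost}) with $\xi_va_j$ in place of $a_j$, since the extra rows of $\tilde D_j$ only reduce the conditional covariance. The second is $nO(\beta^4)$.

In every case, (\ref{eq:G}) and (\ref{eq:direct}) give $I(U;Y_{\mathbf{A}})\ge n(\log(p\beta^2)-c\beta)$ for a computable $c$ independent of $\beta$. We define $R_\beta$ to be a rational number with
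\[
\log(p\beta^2)-(c+1)\beta\le R_\beta\le\log(p\beta^2)-c\beta.
\]
This proves the first claim.

\emph{Converse.} Here $o(1)$ refers to $\beta\to0$. If $C_\beta\ge R_\beta$, Fano's inequality gives a code of some length $n$ with
\begin{align}
I(W;Y_{\mathbf{A}_v})\ge n(R_\beta-2\beta)\quad\text{for all }v.\label{eq:fano}
\end{align}
Let $\tilde X=X+\beta Z$, and let $T_\ell$ collect the blocks $T_{(\ell,j)}$ over $j$. By the chain rule,
\[
\sum_{\ell=1}^mI(T_\ell;\tilde X,S,W,T_1,\ldots,T_{\ell-1})\le\iota(X/\beta)\le np/\beta^2.
\]
Fix an $\ell$ whose term is at most $n\epsilon$, where $\epsilon=p/(m\beta^2)$. Put $O=(W,T_1,\ldots,T_{\ell-1})$, which is independent of $S$.

For $v=(\ell,j)$, let $V=(G_j\tilde X+\tilde a_jS,\ \tilde D_jS)$. By (\ref{eq:mainant}) and (\ref{eq:sideant}), the output is a degraded version of $(V+T_v,(T_w)_{w<v})$. Hence
\begin{align}
I(W;Y_{\mathbf{A}_v})&\le h(V+T_v)-h\big(V+T_v\mid W,(T_w)_{w<v}\big)\nonumber\\
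&\stackrel{(a)}{\le}h(V+T_v)-h(V+T_v|O)+n\epsilon\nonumber\\
&\stackrel{(b)}{\le}h(V+T_v)-h(T_v)-\iota(V|O)+n\beta.\label{eq:conv}
\end{align}
Step (a) uses $I((T_{(\ell,j')})_{j'<j};V,T_v|O)\le I(T_\ell;V|O)\le n\epsilon$. Step (b) is Lemma~\ref{lem:iota}(c) for $m$ large. Such an $m$ can be computed, because $\E|V|^2/n$ has a computable bound independent of $m$ and of the code.

Lemma~\ref{lem:iota}(a) gives $\iota(V|O)\ge\iota(b_jX+a_jS,D_jS|O)$. The terms added to $X$ in (\ref{eq:mainant}) have power $O(\beta^{-4})=o(p)$, so (\ref{eq:mainant}) has power at most $2p(1+o(1))$. Subadditivity and the Gaussian maximum entropy bound now give
\[
h(V+T_v)-h(T_v)\le n\big(\log p+\log|\det G_j|+o(1)\big)+\iota(D_jS).
\]
Combining these bounds with (\ref{eq:G}), (\ref{eq:fano}) and (\ref{eq:conv}), we obtain for every $j$
\[
\iota(b_jX+a_jS,D_jS|O)-\iota(D_jS)\le n(\tau_j+o(1)).
\]
Time sharing over $O$ shows that the list is feasible.
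\end{IEEEproof}

\subsection{Reduction to Linear Precoders}
\label{sec:linear}

By the Kac--Bernstein theorem, independent vectors with independent sum and difference are Gaussian. This fact drives the doubling method of \cite{GN}, and a stable version with dimension-dependent constants is given in \cite{MK}. We need a version that tolerates a dependence of $o(d)$ nats in dimension $d$. The use of Hermite expansions of scores in the proof goes back to Brown \cite{Brown}.

\begin{lemma}\label{lem:KB}
Consider a sequence of pairs $V_1,V_2$ of random vectors in $\mathbb{R}^d$, where $d$ may vary. Put $V_\pm=(V_1\pm V_2)/\sqrt2$ and $Y_u(t)=V_u+\sqrt t\,Z_u$ for $u\in\{1,2,+,-\}$. Suppose that along the sequence
\begin{gather}
I\big(Y_1(\tfrac12);Y_2(\tfrac12)\big)+I\big(Y_+(\tfrac12);Y_-(\tfrac12)\big)=o(d),\label{eq:indep}\\
\lim_{t\to\infty}\limsup\ \iota(V_1/\sqrt t)/d=0.\label{eq:tail}
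\end{gather}
Then along a subsequence there are random matrices $\Sigma\succeq0$ with $\E\Sigma\preceq\Cov(V_1)$ such that, uniformly over matrices $L$ with $\|L\|\le1$,
\begin{align}
\iota(LV_1)=\tfrac12\E\log\det(I+L\Sigma L^\dagger)+o(d).\label{eq:gauss}
\end{align}
\end{lemma}

\begin{IEEEproof}
The score of a vector is the gradient of its log-density. Its Fisher matrix $K$ is the covariance of the score, and its Fisher information is $\tr K$. We use the following standard facts \cite{DCT,Zamir}.
\begin{itemize}
\item De Bruijn's identity: $\frac{d}{dt}h(V+\sqrt tZ)=\frac12\tr K(V+\sqrt tZ)$.
\item The matrix Fisher inequality: $K(Y+\sqrt tZ)^{-1}\succeq K(Y)^{-1}+tI$.
\item The Cram\'er--Rao bound: $K(Y)^{-1}\preceq\Cov(Y)$.
\item Stam's inequality: $h(Y)\ge\frac12\log\det(2\pi eK(Y)^{-1})$.
\end{itemize}
Let $O=Y_2(\frac12)$, and let $K_t\preceq I/t$ be the Fisher matrix of the conditional law of $Y_1(t)$ given $O$. Define $\Sigma=K_1^{-1}-I$. Then $0\preceq\Sigma\preceq\Cov(V_1|O)$, and
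\begin{align}
K_t\preceq(\Sigma+tI)^{-1}\quad\text{for }t\ge1.\label{eq:Kt}
\end{align}

\emph{Step 1: The scores are nearly additive.} Let $\varphi_u^t$ be the score of $Y_u(t)$, and let $J_u(t)$ be its Fisher information divided by $d$. Define $J_{12}(t)$ in the same way for the pair $(Y_1(t),Y_2(t))$. Put $J_{1|2}(t)=\E\tr K_t/d$, and define $J_{2|1}$ symmetrically.

These functions are nonincreasing and at most $2/t$. By Helly's theorem we may pass to a subsequence on which they converge pointwise, and we mark the limits by bars. We may also assume that the expected eigenvalue distribution of $\Sigma$ converges weakly to a law $\nu$ on $[0,\infty]$.

The four functions $J_{12}-J_1-J_2$, $J_{12}-J_+-J_-$, $J_{1|2}-J_1$ and $J_{2|1}-J_2$ are nonnegative. By de Bruijn's identity and (\ref{eq:indep}), their integrals over $(\frac12,\infty)$ tend to zero. So, almost everywhere on this interval,
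\begin{align}
\bar J_1+\bar J_2=\bar J_++\bar J_-,\qquad\bar J_{1|2}=\bar J_1,\qquad\bar J_{2|1}=\bar J_2.\label{eq:ae}
\end{align}

Take $t_1,t_2>\frac12$ at which (\ref{eq:ae}) holds, and put $t_*=(t_1+t_2)/2$. Let $y_1=Y_1(t_1)$ and $y_2=Y_2(t_2)$ have joint score $(\zeta_1,\zeta_2)$. Then $y_\pm=(y_1\pm y_2)/\sqrt2$ has the law of $Y_\pm(t_*)$, and
\[
\E[\zeta_1|y_1]=\varphi_1^{t_1}(y_1),\qquad\E[\zeta_1|y_2]=0,\qquad\E[\zeta_1\pm\zeta_2|y_\pm]=\sqrt2\,\varphi_\pm^{t_*}(y_\pm).
\]
Since $y_2$ is a degraded version of $O$, convexity of Fisher information gives $\E|\zeta_1|^2\le dJ_{1|2}(t_1)$. Hence $\E|\zeta_1-\varphi_1^{t_1}(y_1)|^2=o(d)$, and likewise for $\zeta_2$. In particular $\E\langle\zeta_1,\zeta_2\rangle=o(d)$. Pythagoras' theorem now gives
\begin{align}
\lim\frac1d\E\big|\varphi_1^{t_1}(y_1)\pm\varphi_2^{t_2}(y_2)-\sqrt2\,\varphi_\pm^{t_*}(y_\pm)\big|^2
=\bar J_1(t_1)+\bar J_2(t_2)-2\bar J_\pm(t_*).\label{eq:add}
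\end{align}

The right side is therefore nonnegative. Taking $t_1=t_2$ and using (\ref{eq:ae}) shows that $\bar J_+$ and $\bar J_-$ both equal $\bar J\triangleq(\bar J_1+\bar J_2)/2$ almost everywhere. Adding (\ref{eq:add}) to its version with $t_1,t_2$ exchanged gives $2\bar J(t_*)\le\bar J(t_1)+\bar J(t_2)$ for almost every pair. Mollifications of $\bar J$ are thus convex. Since $\bar J$ is monotone, it is itself convex, and hence locally Lipschitz on $(\frac12,\infty)$.

The functions $\bar J_1$ and $\bar J_2$ are nonincreasing with sum $2\bar J$, so they too are locally Lipschitz. On an open interval, a monotone function that equals a continuous function almost everywhere equals it everywhere. Consequently (\ref{eq:ae}), (\ref{eq:add}) and $\bar J_\pm=\bar J$ hold at all arguments greater than $\frac12$.

\emph{Step 2: The score responds linearly to added noise.} Fix $t\ge1$ at which $\bar J_1$ and $\bar J_2$ are differentiable. Let $y_1=Y_1(t)$, and realize $y_2=Y_2(t)$ as $O$ plus independent noise. Let $z,z'$ be fresh independent $\mathcal{N}(0,\delta I)$ vectors, and put
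\[
\psi_u(z)=\varphi_u^{t+\delta}(y_u+z)-\varphi_u^t(y_u),\qquad u=1,2.
\]
Write $f\simeq g$ if $\limsup\E|f-g|^2/d$, taken along the subsequence at fixed $\delta$, is $o(\delta)$ as $\delta\to0$.

The right sides of (\ref{eq:add}) at $(t+\delta,t)$ and $(t,t+\delta)$ are nonnegative, and their sum is
\[
2\bar J(t+\delta)+2\bar J(t)-4\bar J(t+\delta/2)=o(\delta).
\]
Adding $z$ to $y_1$ changes $y_+$ in the same way as adding $z$ to $y_2$. It changes $y_-$ in the same way as adding $-z$ to $y_2$. Hence (\ref{eq:add}) gives
\begin{align}
\psi_1(z)\simeq\psi_2(z),\qquad\psi_1(z)\simeq-\psi_2(-z).\label{eq:swap}
\end{align}
With $y_1,y_2$ held fixed, expand in Hermite polynomials of $(z,z')$. By (\ref{eq:swap}), the constant term of $\psi_2$ is $\simeq0$.

Let $\chi_u$ be the part of $\psi_u$ of degree at least two, and put $\chi=\chi_1(z')+\chi_2(z)$. At $(t+\delta,t+\delta)$ the right side of (\ref{eq:add}) is zero. So $\psi_1(z')+\psi_2(z)$ is within $o(d)$ in mean square of a function of $(z+z',y_1,y_2)$. Projecting onto degrees at least two shows that the same is true of $\chi$.

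On the other hand, conditioning on $z+z'$ multiplies the mean square of a degree-$r$ Hermite component in $z$, or in $z'$, by $2^{-r}$, and keeps different degrees orthogonal. Since $\chi_1(z')$ and $\chi_2(z)$ are orthogonal,
\[
\E\big|\E[\chi\mid z+z',y_1,y_2]\big|^2\le2\cdot\tfrac14\big(\E|\chi_1|^2+\E|\chi_2|^2\big)=\tfrac12\E|\chi|^2.
\]
It follows that $\E|\chi|^2=o(d)$. Only the linear part of $\psi_2$ remains, so $\psi_1(z)\simeq\psi_2(z)\simeq M(y_2)z$ for some matrix function $M$.

Thus $\psi_1$ is $\simeq$ its orthogonal projection onto the space of all vectors $M(O,y_2)z$. We compute this projection. The term $\varphi_1^t(y_1)$ projects to zero. By (\ref{eq:ae}), the term $\varphi_1^{t+\delta}(y_1+z)$ is within $o(d)$ in mean square of the score $\zeta$ of $y_1+z$ given $O$. From $\E[z\mid y_1+z,O]=-\delta\zeta$ we get $\E[\zeta z^\dagger\mid O,y_2]=-\delta K_{t+\delta}$. Therefore
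\begin{align}
\psi_1(z)\simeq-K_{t+\delta}\,z.\label{eq:response}
\end{align}

\emph{Step 3: Integration.} Since $\varphi_1^{t+\delta}(y_1+z)=\E[\varphi_1^t(y_1)\mid y_1+z]$, we have $\E|\psi_1|^2=d\,(J_1(t)-J_1(t+\delta))$. By (\ref{eq:Kt}), $\E|K_{t+\delta}z|^2\le\delta\E\tr(\Sigma+tI)^{-2}$. So (\ref{eq:response}) gives
\[
-\bar J_1'(t)\le\int(\sigma+t)^{-2}\,d\nu(\sigma)\quad\text{for almost every }t\ge1.
\]
Also $\bar J_1(1)=\bar J_{1|2}(1)=\int(\sigma+1)^{-1}d\nu$. As $\bar J_1$ is locally Lipschitz, integration gives $\bar J_1(t)\ge\int(\sigma+t)^{-1}d\nu$ for all $t\ge1$. For fixed $t_0>1$, de Bruijn's identity and bounded convergence now yield
\begin{align*}
\iota(V_1)-\iota(V_1/\sqrt{t_0})&=\frac d2\int_1^{t_0}\Big(\frac1t-J_1(t)\Big)dt\\
&\le\frac12\E\int_1^{t_0}\tr\big(t^{-1}I-(\Sigma+tI)^{-1}\big)dt+o(d).
\end{align*}
The last integral is at most $\log\det(I+\Sigma)$. Letting $t_0\to\infty$ and using (\ref{eq:tail}), we obtain
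\begin{align}
h(Y_1(1))\le\tfrac12\E\log\det(2\pi eK_1^{-1})+o(d).\label{eq:stamtight}
\end{align}

\emph{Step 4: Linear images.} The matrix $[\,L\ \ (I-LL^\dagger)^{1/2}\,]$ has orthonormal rows. Complete it to an orthogonal matrix and apply that to $(Y_1(1),Z')$. This gives $(Y',Y'')$, where $Y'$ has the law of $LV_1+Z$. Let $\tilde K$ be the Fisher matrix of $(Y',Y'')$ given $O$. Then
\[
(\tilde K^{-1})_{11}=I+L\Sigma L^\dagger,\qquad\det K_1^{-1}=\det(\tilde K^{-1})_{11}\big/\det\tilde K_{22}.
\]
The Fisher matrix of $Y'$ given $O$ is at most the Schur complement $((\tilde K^{-1})_{11})^{-1}$ \cite{Zamir}. The Fisher matrix of $Y''$ given $(Y',O)$ has conditional mean $\tilde K_{22}$ given $O$. Stam's and Jensen's inequalities, and the fact that conditioning reduces entropy, give
\[
h(Y')\ge\tfrac12\E\log\det\big(2\pi e(I+L\Sigma L^\dagger)\big),\qquad
h(Y''|Y')\ge\tfrac12\E\log\det\big(2\pi e(\tilde K_{22})^{-1}\big).
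\]
By (\ref{eq:stamtight}), the slacks in these two inequalities sum to $o(d)$, independently of $L$. This proves (\ref{eq:gauss}).
\end{IEEEproof}

We now enforce the hypotheses of the lemma, in the spirit of the linearity test of \cite{BLR}. Split $S$ into two $k\times n$ arrays $S_1,S_2$, and let $X_1,X_2$ be the rows of $X$. For $u\in\{(1,0),(0,1),(1,1),(1,-1)\}$ put $X_u=u_1X_1+u_2X_2$ and $S_u=u_1S_1+u_2S_2$. For a positive integer $\rho$, the \emph{linearity tests of precision $\rho$} are the following, all with threshold $B^2/\rho^2$.
\begin{itemize}
\item For each $u$, observe $\rho X_u$ and reveal $\rho^2S_u$.
\item Observe $X_1/\rho$ and reveal nothing.
\end{itemize}
By (\ref{eq:lincost}), any precoder of the form $X_1=FS_1$, $X_2=FS_2$ with $\|F\|\le B$ passes them.

\begin{proposition}\label{prop:lin}
Suppose that along a sequence of precoders the cost of each linearity test, of each fixed precision, has limit superior at most its threshold. Consider finitely many further tests that involve only $X_1$ and $S_1$, and suppose their costs have limits superior at most $\tau_j<\infty$. Then for every $\epsilon>0$ some linear precoder has cost at most $\tau_j+\epsilon$ in each of these further tests.
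\end{proposition}

\begin{IEEEproof}
Put $\hat V_u=(\rho X_u,\rho^2S_u)$. If $u\perp u'$, then $S_u$ and $S_{u'}$ are independent, so $\iota(\hat V_u,\hat V_{u'})\ge\iota(\rho^2S_u)+\iota(\rho^2S_{u'})$. Hence
\[
I(\hat V_u+Z;\hat V_{u'}+Z')=\iota(\hat V_u)+\iota(\hat V_{u'})-\iota(\hat V_u,\hat V_{u'})\le2nB^2/\rho^2+o(n).
\]
Fix $g\ge1$ exceeding the norms of the maps $(X_1,S_1)\mapsto(b_jX+a_jS,D_jS)$. Since $\rho$ is arbitrary, data processing gives (\ref{eq:indep}) for $V_1=g(X_1,S_1)$ and $V_2=g(X_2,S_2)$, with $d=(k+1)n$. The last linearity test and Lemma~\ref{lem:iota}(a) give (\ref{eq:tail}).

Take $\Sigma$ from Lemma~\ref{lem:KB}, and let $\Lambda$ be the block of $g^{-2}\Sigma$ belonging to $S_1$. Then $\E\tr\Lambda\le kn$, and (\ref{eq:gauss}) gives $\E\log\det(I+\Lambda)=kn\log2+o(n)$. There is an absolute $c>0$ such that
\[
\frac{\sigma-1}2-\log\frac{1+\sigma}2\ge c(\sqrt\sigma-1)^2\quad\text{for all }\sigma\ge0,
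\]
since both sides vanish only at $1$, to second order, and grow linearly. Summing over the eigenvalues of $\Lambda$ gives $\E\tr(\Lambda^{1/2}-I)^2=o(n)$.

Given $\Sigma$, a Gaussian vector with covariance $g^{-2}\Sigma$ can be written as $(FS^*+N,\Lambda^{1/2}S^*)$, with $S^*$ standard Gaussian and $N$ independent of $S^*$. Substitute it for $(X_1,S_1)$. By (\ref{eq:gauss}), each $\iota(b_jX+a_jS,D_jS)$, now taken conditionally on $\Sigma$, changes by $o(n)$. These values are $O(n)$, so by Lemma~\ref{lem:iota}(a),(b) replacing $\Lambda^{1/2}S^*$ by $S^*$ also changes them by $o(n)$. Deleting $N$ cannot increase them.

The random linear precoder $F$ therefore has expected costs at most $\tau_j+o(1)$. Time sharing over $\Sigma$ completes the proof.
\end{IEEEproof}

\subsection{Encoding the Halting Problem}
\label{sec:halting}

Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY} give an algorithm that turns a Turing machine into a finite two-player game. If the machine halts, the game has a perfect finite-dimensional synchronous strategy. Otherwise its entangled value is at most $\frac12$.

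We need only the following consequence. Call two question--answer pairs $(q,o)$ and $(q',o')$ \emph{conflicting} if the questions $(q,q')$ are asked with positive probability and the answers $(o,o')$ are then rejected.
\begin{enumerate}
\item[(H)] If the machine halts, there are real orthogonal projections $E_{q,o}$ of some finite size with $\sum_oE_{q,o}=I$ for every $q$, and $E_{q,o}E_{q',o'}=0$ for all conflicting pairs.
\item[(N)] If it does not halt, then for all real $n\times n$ matrices $E_{q,o}\succeq0$ with $\sum_oE_{q,o}=I$, the sum of $\frac1n\tr E_{q,o}E_{q',o'}$ over conflicting pairs is at least $\frac12$.
\end{enumerate}
Statement (H) is the tracial description of synchronous strategies \cite{PSSTW}, with complex matrices written as real ones of twice the size. Statement (N) is the bound on the value, applied to a maximally entangled state.

Introduce one label for each question--answer pair and one slack label for each conflicting pair, and number the labels $1,\ldots,k-1$. A \emph{context} is either the set of labels belonging to one question, or a conflicting pair together with its slack label, counted with multiplicity. Under (H), the projections extend to the slack labels so that $\sum_{i\in\mathcal{I}}E_i=I$ for every context $\mathcal{I}$.

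Index the rows of $S_1$ by $0,\ldots,k-1$, and set $B=k$. A linear precoder has the form $X_1=\sum_iF_iS_{1,i}$, where the $n\times n$ matrices $F_i$ act across time. For such matrices define
\[
\Phi(M)=\frac1{2n}\log\det(I+MM^\dagger).
\]
Given a unit vector $c\in\mathbb{R}^k$ and numbers $\alpha$ and $\gamma\in(0,1]$, consider observing $\gamma X_1+\alpha c^\dagger S_1$ and revealing $\rho(I-cc^\dagger)S_1$. Each column of $S_1$ then has conditional covariance $cc^\dagger+(1+\rho^2)^{-1}(I-cc^\dagger)$. By (\ref{eq:lincost}),
\begin{align}
\Phi(M)\le\text{cost}\le\Phi(M)+\|F\|^2/\rho^2,\qquad M=\gamma\sum_ic_iF_i+\alpha I.\label{eq:sandwich}
\end{align}

Put $\lambda=\frac34$ and $\mu=\frac54$, so that $\mu^2=1+\lambda^2$. For a context $\mathcal{I}$, let $c^{\mathcal{I}}$ be the unit vector proportional to $\sum_{i\in\mathcal{I}}e_i+(|\mathcal{I}|-2)e_0$, where the $e_i$ are the coordinate vectors. For $\theta\in[0,1]^{k-1}$, consider the inequalities
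\begin{align}
\Phi(\lambda F_i\pm\mu I)&\le\tfrac12\log\tfrac52&&\text{for }i\ge0,\label{eq:inv}\\
\Phi\Big(\frac{F_i+F_0}{\sqrt2}\Big)\le\frac{\theta_i}2\log3,\qquad
\Phi\Big(\frac{F_i-F_0}{\sqrt2}\Big)&\le\frac{1-\theta_i}2\log3&&\text{for }i\ge1,\label{eq:com}\\
\Phi\Big(\sum_ic_i^{\mathcal{I}}F_i\Big)&\le0&&\text{for all }\mathcal{I}.\label{eq:rel}
\end{align}
Each corresponds through (\ref{eq:sandwich}) to a choice of rational $b$, $a$ and $D$. We call these the \emph{game tests of precision $\rho$}, and set their thresholds below.

\begin{lemma}\label{lem:game}
If the machine halts, then (\ref{eq:inv})--(\ref{eq:rel}) hold for some $\theta$ and some orthogonal matrices $F_i$, even with $\mu$ replaced by $\xi\mu$ for any $\xi\in[-1,1]$. Conversely, if for some $\theta$ they can be satisfied up to an arbitrarily small additive error, then the machine halts.
\end{lemma}

\begin{IEEEproof}
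Suppose the machine halts. Put $E_0=I$ and $F_i=(2E_i-I)\otimes\mathrm{diag}(1,-1)$. These are symmetric involutions of trace zero, so
\[
\Phi(\lambda F_i+\xi\mu I)=\tfrac14\log\big[\mu^4(1+\xi^2)^2-4\lambda^2\mu^2\xi^2\big].
\]
The bracket is convex in $\xi^2$. It equals $\frac{25}4$ at $\xi^2=1$ and $\mu^4<\frac{25}4$ at $\xi=0$, which gives (\ref{eq:inv}). Equality holds in (\ref{eq:com}) when $\theta_i$ is the normalized trace of $E_i$. The matrices in (\ref{eq:rel}) vanish.

Conversely, take a sequence of solutions with error $o(1)$. Write $M\approx M'$ if $M-M'$ is the sum of a matrix of norm $o(1)$ and a matrix of rank $o(n)$. In particular, $\|M\|_2\to0$ implies $M\approx0$.

Fix $i$, and put $M_\pm=\lambda F_i\pm\mu I$ and $Q_\pm=I+M_\pm M_\pm^\dagger$. Then
\[
\begin{bmatrix}M_+&I\\M_-&I\end{bmatrix}\begin{bmatrix}M_+&I\\M_-&I\end{bmatrix}^\dagger
=\begin{bmatrix}Q_+&N\\N^\dagger&Q_-\end{bmatrix},\qquad
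N=\lambda^2(F_iF_i^\dagger-I)+\lambda\mu(F_i^\dagger-F_i).
\]
The first factor has determinant $(2\mu)^n$. With $\Omega=Q_+^{-1/2}NQ_-^{-1/2}$, taking determinants gives
\begin{align}
\Phi(M_+)+\Phi(M_-)=\log\tfrac52-\frac1{2n}\log\det(I-\Omega\Omega^\dagger)\ge\log\tfrac52+\tfrac12\|\Omega\|_2^2.\label{eq:antipodal}
\end{align}
By (\ref{eq:inv}), $\Omega\approx0$. Also $Q_\pm\succeq I$ and $\log\det Q_\pm=O(n)$. So for each $\epsilon>0$, all but $\epsilon n$ eigenvalues of $Q_\pm$ are bounded by a constant depending only on $\epsilon$. Hence $N=Q_+^{1/2}\Omega Q_-^{1/2}\approx0$.

The symmetric and antisymmetric parts of $N$ give $F_iF_i^\dagger\approx I$ and $F_i\approx F_i^\dagger$. The square of the symmetric part of $F_i$ is therefore $\approx I$. Rounding the eigenvalues of that symmetric part to $\pm1$ gives a symmetric involution $\hat F_i\approx F_i$.

If $M\approx\hat M$ and $\|\hat M\|$ is bounded, Weyl's inequalities for singular values give $\Phi(\hat M)\le\Phi(M)+o(1)$. So the $\hat F_i$ satisfy (\ref{eq:com}) and (\ref{eq:rel}) up to $o(1)$. Put $\Psi_i=\frac12(\hat F_i\hat F_0+\hat F_0\hat F_i)$, a symmetric matrix of norm at most one. Adding the two inequalities in (\ref{eq:com}) gives
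\[
\frac1n\log\det(4I-\Psi_i^2)\le\log3+o(1),
\]
and hence $\|I-\Psi_i^2\|_2\to0$. Put $E_i=\frac12(I+\Psi_i)$. Then
\[
0\preceq E_i\preceq I,\qquad\|E_i-E_i^2\|_2\to0,\qquad\Big\|\sum_{i\in\mathcal{I}}E_i-I\Big\|_2\to0.
\]
The last limit follows from (\ref{eq:rel}) by taking the symmetrized product with $\hat F_0$.

Multiply the last relation by one member $E_i$ of the context and take the normalized trace. The term $E_i^2$ cancels $E_i$ up to $o(1)$, and the other terms have nonnegative trace. So $\frac1n\tr E_iE_{i'}\to0$ for every conflicting pair.

It remains to normalize. For each question $q$, let $N_q$ be $\sum_oE_{q,o}$ with its eigenvalues below $1$ raised to $1$. Replace $E_{q,o}$ by $N_q^{-1/2}E_{q,o}N_q^{-1/2}$. These matrices sum to at most $I$, and we add the remainder to one of them. Each matrix changes by $o(1)$ in $\|\cdot\|_2$. The new matrices eventually violate the conclusion of (N), so the machine halts.
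\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a Turing machine. For each positive integer $r$ and each $\theta\in\{0,\frac1r,\ldots,1\}^{k-1}$, form the list $\mathcal{L}(r,\theta)$ of all linearity tests and game tests of precisions $\rho\le r$. If a game test has right side $\phi$ in (\ref{eq:inv})--(\ref{eq:rel}), give it a rational threshold between $\phi+B^2/\rho^2+1/r$ and $\phi+B^2/\rho^2+2/r$.

Suppose the machine halts. Use the matrices of Lemma~\ref{lem:game} on both antennas, so that $X_1=FS_1$ and $X_2=FS_2$ with $\|F\|=\sqrt k\le B$, and round $\theta$ to the grid. By (\ref{eq:sandwich}), for every $r$ some list $\mathcal{L}(r,\theta)$ is $B$-linearly feasible.

Conversely, suppose that for every $r$ some list $\mathcal{L}(r,\theta^{(r)})$ is feasible. Choose precoders passing these lists to within $1/r$, and pass to a subsequence on which $\theta^{(r)}\to\theta$. For each fixed $\rho$, apply Proposition~\ref{prop:lin} to the game tests of precision $\rho$. By the lower bound in (\ref{eq:sandwich}), the resulting matrices satisfy (\ref{eq:inv})--(\ref{eq:rel}) with error at most $2B^2/\rho^2$. Since $\rho$ is arbitrary, the machine halts by Lemma~\ref{lem:game}.

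Combining these two statements with Proposition~\ref{prop:sim}, we find that the machine fails to halt if and only if
\[
\text{there is an $r$ such that, for every $\theta$ on the grid, $\mathcal{L}(r,\theta)$ has $C_\beta<R_\beta$ for some $\beta$.}
\]
The grid is finite. If the true inequalities $C<R$ could be enumerated, then so could the machines that do not halt, which is impossible. An algorithm of either kind listed in the theorem would provide such an enumeration.
\end{IEEEproof}

\noindent\textbf{Remark 1:} Inequality (\ref{eq:antipodal}) is the antipodal argument of \cite{KELW,GS,KS}, with perfectly correlated noise, written for a linear precoder. Those works use the inequality to bound capacity. We use its case of equality, which forces the precoder to be a multiple of a symmetric involution across time. The block length of the precoder plays the part of the dimension of the entangled state in \cite{JNVWY}.

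\noindent\textbf{Remark 2:} The direct part of Proposition~\ref{prop:sim} uses a decoder that does not know $\mathbf{A}$, and the converse allows one that does. Theorem~\ref{thm:main} therefore holds under either convention.

\noindent\textbf{Remark 3:} The theorem rules out one algorithm for all polytope channels. It does not assert that some particular capacity is a noncomputable real number, and it does not determine the capacity for the spectral norm ball of \cite{KS}. The linearity tests need the second transmit antenna, so the case $M_t=1$ is not covered.

\section{Constant-Gap Approximation}
\label{sec:gap}

When exact capacity is out of reach, it is customary to seek bounds that differ by a constant. Once $M_t$ may grow, this is impossible too.

\begin{corollary}\label{cor:gap}
Consider polytope channels of unrestricted dimensions, and fix any $\Delta<\infty$.
\begin{enumerate}
\item For any algorithm that lists valid upper bounds on the capacity of each channel, there is a channel on which every listed bound exceeds $C+\Delta$.
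\item No algorithm computes the capacity of every channel to within $\Delta$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
We may take $\Delta$ to be an integer. Given a polytope channel with $M_t=2$, form the channel with matrices $\mathbf{I}_N\otimes\mathbf{H}$ and $\mathbf{I}_N\otimes\mathbf{A}$, $\mathbf{A}\in\mathcal{A}$, and power $NP$. After a permutation of its outputs, this is a polytope channel. One use of it is $N$ uses of the original, so its capacity is $NC$.

If the first claim failed, we could run the algorithm for all $N$ in parallel and divide its outputs by $N$. This would list upper bounds with infimum $C$, contradicting Theorem~\ref{thm:main}. For the second claim, adding $\Delta$ to the approximation would give an upper bound within $2\Delta$, contradicting the first.
\end{IEEEproof}

\noindent\textbf{Remark 4:} The corollary applies to every effective way of generating converses, including searches over genies, noise correlations and multi-letter extensions. It also applies to formal proofs. For any recursively axiomatized theory that proves only true bounds on capacity, and any $\Delta$, there is a polytope channel for which the theory proves no rational upper bound within $\Delta$ of $C$. A gap that grows with the dimensions is not excluded.

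\section{Summary}
\label{sec:summary}

We have shown that no algorithm computes the capacity of the real compound vector dirty paper channel from a symmetric rational polytope of interference matrices. This holds with two transmit antennas when the receiver and interference dimensions are unrestricted. When all dimensions are unrestricted, even a constant-gap approximation is impossible. Symmetry, convexity and compactness of the uncertainty set are therefore not enough for a computable capacity formula, and any such formula must rely on further structure.

\end{document}
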